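# THE EXACT EXPONENT OF THE SETUP TIME IN INDUCTIVE SYNTHESIS OF ARITHMETIC EXPRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bārzdiņš and Sarkans enumerate the expressions that agree with several pieces of hypothetical knowledge, after a setup whose cost is the product of the volumes of these pieces. We determine how far this can be improved for their main example: expressions over $+,-,*$ and exact division, in a fixed number $v$ of variables, with all intermediate results in $[1..N]$. The knowledge consists of $k$ input/output examples and one further attribute of volume $q$. Setup time $(k+q)\,2^{(\log N)^{v+1+o(1)}}$ is sufficient. Setup time $2^{\Omega((\log N)^{v+1})}$ is necessary for infinitely many $N$, already when $k,q\le N$. The lower bound is unconditional and applies to every deterministic algorithm that reports an empty language within its setup time. Without division, the exponent in both bounds has order $(\log N)^{v+1}/(\log\log N)^v$.

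## 1 Introduction

Knowledge about an unknown function shortens the search for it, but the knowledge has to be processed before the search can start. Bārzdiņš and Sarkans [1] describe such knowledge by synthesized attributes with finite domains. Their main example is the following grammar, with $v=2$:

$$\begin{aligned}
S&\leftarrow E\\
E&\leftarrow E+T \mid E-T\mid T\\
T&\leftarrow T*A\mid T/A\mid A\\
A&\leftarrow (E)\mid x_1\mid\dots\mid x_v
\end{aligned}$$

An input/output example becomes an attribute that evaluates the expression. Its domain is made finite by the hypothesis that all intermediate results lie in $[1..N]$. Another attribute can restrict the syntax, for instance by counting multiplications.

The volume of an attribute is the number of entries in its tables, and for one example it has order $N^2$. So for $k$ examples and a further attribute of volume $q$, Corollary 3 of [1] gives setup time about $qN^{2k}$. After that, each expression is output in time linear in its length.

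How much of this setup is unavoidable? We will show that the answer depends on the number of variables. Writing $L=\lceil\log N\rceil$, the logarithm of the best setup time for $k,q\le N$ is bounded as follows.

| Operations | Lower bound | Upper bound |
|---|---|---|
| $+,-,*,/$ | $\Omega(L^{v+1})$ | $L^{v+1+o(1)}$ |
| $+,-,*$ | $\Omega(L^{v+1}/(\log L)^v)$ | $O(L^{v+1}/(\log L)^v)$ |

For the grammar of [1] the setup time is thus $2^{(\log N)^{3+o(1)}}$, and the number 3 cannot be lowered. The lower bounds concern deterministic algorithms that recognize an empty language during the setup. They use the further attribute, and they rest on no unproved hypothesis.

The difficult part is to show that the lower bound has the right exponent when division is allowed. Polynomials preserve congruences, and this limits how many polynomials can have small values. A division destroys congruences modulo the primes of the divisor, and an expression may contain any number of nested divisions. We will show that, on a large part of the examples, it is enough to pay for a few suitably chosen divisions.

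The method of [1] continues [2], and storing one state for each vector of values is now standard in synthesis [3], [4]. Unconditional lower bounds for products of automata were obtained from hierarchy theorems by Swernofsky and Wehar [5], and recently with explicit exponents by Balasubramanian and Majumdar [6]. We follow the same plan, but there the reduction chooses all the automata, while here all attributes except one are ordinary arithmetic. Our upper bound combines Siegel's lemma with a count in the style of Gallagher's sieve [7], as Walsh [8] does for polynomials. The subadditivity in Lemma 5 is a linear version of an argument of Erdős and Heilbronn [9]. For the grammar without division we use the determinant method of Heath-Brown [10], in the form with many primes due to Salberger (see [11]). We know of no earlier determination of the exponents in the table.

## 2 Main Theorems

The number $v\ge1$ is fixed, and implied constants may depend on it. Logarithms are binary and $N\ge4$.

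An expression is *admissible* on a set $X\subseteq[1..N]^v$ if each of its subexpressions has an integer value in $[1..N]$ at each point of $X$. Its *value vector* is the list of its values on $X$.

A *task* consists of $N$, of $k$ examples with inputs in $[1..N]^v$, and of one further synthesized attribute with conditions, given by tables of volume $q$. As in [1], the domain of this attribute has size $O(q)$. The *language* of the task consists of the expressions that are admissible on the inputs, give the required outputs, and are acceptable for the further attribute.

An algorithm is a deterministic RAM with addition and subtraction. The lower bounds hold in any model that a Turing machine simulates with polynomial overhead. The algorithm spends its *setup time* first, and then a *step time* on each word. If the language is empty, it must stop within the setup time.

**Theorem 1.** *There is an $\varepsilon>0$ such that no algorithm enumerates the languages of all tasks with $k,q\le N$ in setup time $O(2^{\varepsilon L^{v+1}})$, whatever its step time.*

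*Proof.* We will use the examples as registers. Expressions are regarded as trees of operations, so parentheses are ignored.

Call a set $\{\xi_1,\dots,\xi_k\}\subseteq[1..H]^v$, where $k\le H$, *$H$-addressable* if there are expressions $U,U_1,\dots,U_k$ such that:

- together they have at most $H$ distinct subexpressions, all with values in $[1..H]$ on the set;
- $U_i(\xi_i)=2U(\xi_i)$, and $U_i(\xi_j)=U(\xi_j)$ for $j\ne i$.

**Lemma 2.** *The grid $[1..t]^v$ is $H$-addressable with $H=2^{ct}$, for a constant $c$. The expressions can be constructed in time $H^{O(1)}$, with common subexpressions shared.*

*Proof.* For $x,a\in[1..t]$, the number
$$\binom{x-1}{a-1}\binom{t-x}{t-a}$$
is 1 if $x=a$ and 0 otherwise. A product of $v$ such numbers is the indicator of a grid point. Using $\binom{y}{j+1}=\binom yj(y-j)/(j+1)$, we compute all the indicators by $t^{O(1)}$ ring operations and exact divisions by positive constants. All numbers involved have absolute value below $K=t2^t+1$.

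To keep the values positive, represent $z$ by $\hat z=z+K$ and use
$$\begin{aligned}
\widehat{y+z}&=(\hat y+\hat z)-K, &
\widehat{yz}&=(\hat y\hat z+(K^2+K))-K(\hat y+\hat z),\\
\widehat{y-z}&=(\hat y+K)-\hat z, &
\widehat{z/d}&=((\hat z+dK)-K)/d .
\end{aligned}$$
All values now lie in $[1..6K^2]$. The constants are obtained by repeatedly adding $x_1/x_1$. Take $U=x_1/x_1$ and $U_i=(\hat\chi_i+1)-K$, where $\chi_i$ is the indicator of the $i$th point. There are $O(K^2)+t^{O(1)}$ distinct subexpressions. □

**Lemma 3.** *For each alternating Turing machine $M$ working in linear space there is a constant $c_M>0$ with the following property. Suppose we are given an $H$-addressable set of $k\ge4$ points with its expressions, where $H$ is large enough, and a word of length $1\le n\le c_Mk\log H$. Then in time $H^{O(1)}$ we can construct a task with these $k$ inputs, $N=H^4$ and $q\le N$, whose language is nonempty exactly when $M$ accepts the word.*

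*Proof.* Put the input word and the head position into the control of $M$. We may then assume that $M$ has $O(n)$ states and a binary tape of length $O(n)$, initially zero. An existential move inspects and rewrites one bit. A universal state has two successor states and leaves the tape unchanged. There is one final accepting configuration, and its tape is zero.

We first describe the accepting configurations by rules for deriving pairs $(p,z)$, where $p$ is a state and $z$ is a vector of $k$ nonnegative integers. There is one axiom $(p_0,0)$, with a new state $p_0$. There are two kinds of rules:

- from $(p,z)$ with $z\ge\alpha$, derive $(p',z-\alpha+\beta)$, where $\alpha,\beta\ge0$ are fixed vectors;
- from $(p,z)$ and $(p',z')$ with $z\ge z'$, derive $(p'',z-z')$.

Let $B+1$ be the largest power of two not exceeding $H$. For small $c_M$, the tape fits into $\lfloor k/4\rfloor$ digits from $[0..B]$. Give each digit two pairs of coordinates. The code of a tape holds $(a,B-a)$ in the first pair of a digit with value $a$, and zero elsewhere. Note that $(a,B-a)\ge(a',B-a')$ only if $a=a'$.

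One rule leads from the axiom to the final configuration. The others run $M$ backwards. An existential move changing a digit from $a$ to $a'$ gives a rule that subtracts $(a',B-a')$ and adds $(a,B-a)$.

For a universal state we use fresh intermediate states. Starting from a configuration with the first successor state, copy the first pairs into the second pairs, one digit at a time, with one rule for each value of the digit. Then subtract the code of a configuration with the second successor state. This is possible exactly when the two tapes agree. Finally move the second pairs back into the first.

By induction, the derivable pairs with states of $M$ are exactly the codes of accepting configurations. All derivable vectors lie in $[0..B]^k$. The number of rules is $R=O(nkB)=O(H^3\log H)$.

Now represent $z$ by the value vector
$$\langle z\rangle=\big(U(\xi_i)(1+z_i)\big)_{i\le k}.$$
For each fixed vector $\alpha$ in a rule, construct an expression with value $\langle\alpha\rangle$: start from $U$ and apply $Z\mapsto(Z+U_i)-U$ exactly $\alpha_i$ times for each $i$. We denote this expression by $\langle\alpha\rangle$ too.

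Put $I_0=U$ and $I_{j+1}=(I_j+U)-U$. These are different expressions with the same value $\langle0\rangle$. The axiom is represented by $I_{R+H}$, which occurs inside none of the other expressions $I_j$, $j\le R$, or $\langle\alpha\rangle$. Rule number $j$ is represented, according to its kind, by
$$(((Z+I_j)-\langle\alpha\rangle)+\langle\beta\rangle)-U
\qquad\text{or}\qquad (Z+I_j)-Z'.$$
Suppose $Z,Z'$ have values $\langle z\rangle,\langle z'\rangle$ for derivable pairs with the appropriate states. Then the intermediate results are positive exactly when $z\ge\alpha$, respectively $z\ge z'$. In that case they are at most $H(B+3)\le N$, and the final value represents the conclusion of the rule.

The further attribute admits only expressions built in this way. Its values are:

- a name for each subexpression of the fixed expressions, the name of $I_{R+H}$ being $p_0$;
- the remaining states;
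- at most three marks for each rule, one for each unfinished stage of its pattern.

The tables rebuild the names and follow the patterns. They are undefined elsewhere, and parentheses and chain productions copy the value. The tables are single-valued, because $I_j$ identifies the rule and no state or mark is an argument of an entry that builds a name. There are $O(kB)$ distinct fixed vectors, and their expressions have $O(kB^2+H)$ distinct subexpressions in all. Hence $q=O(H^3\log H)\le N$.

At the root we require the initial state of $M$. As outputs we take $\langle z\rangle$, where $z$ codes the zero tape. The language is nonempty exactly when the initial configuration is derivable. □

To finish the proof, use the time hierarchy theorem to choose a language decidable by a Turing machine in time $2^{O(n)}$ but not in time $O(2^n)$. It is accepted in alternating linear space [12]. Given a word of length $n$, take the least sufficiently large $t$ for which Lemmas 2 and 3 apply. Then $L=\Theta(t)$ and $L^{v+1}=O(n)$, and the task is constructed in time $2^{o(n)}$.

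Run the supposed algorithm for its setup time, and reject if it stops without output. This decides the language on a Turing machine in time $2^{O(\varepsilon n)+o(n)}$, which is impossible for small $\varepsilon$. □

The next theorem shows that the exponent $v+1$ cannot be raised by any choice of examples.

**Theorem 4.** *There is an algorithm that enumerates the language of any task without repetitions, with step time $O(|w|)$ for the word $w$ and setup time $(k+q)\,2^{\Phi}$, where*
$$\Phi=L^{v+1}\,2^{O(\sqrt{\log L})}.$$

*Proof.* Let $C$ be the set of value vectors of the expressions admissible on the input set $X$, and let $r$ be the dimension of its linear span. We will prove
$$r\le L^v\,2^{O(\sqrt{\log L})}.\tag{1}$$

This is enough. Some $r$ coordinates determine a vector of the span, so $|C|\le N^r$. We compute $C$ and its operation tables by closing the vectors of the variables under the operations, in time $k(N|C|)^{O(1)}$. Pairing $C$ with the further attribute gives one attribute of volume $O(q|C|^2)$. By Theorem 1 of [1], the language of an unambiguous grammar with one finite synthesized attribute can be enumerated without repetitions, with setup time linear in the volume and step time $O(|w|)$.

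To prove (1), keep only $r$ points of $X$ on which the span still has dimension $r$. From now on, $|X|=r\le N^v$ and the value vectors span $\mathbb Q^X$. We may assume that $r$ is large. Put
$$\tau=\big\lceil2^{\sqrt{\log r}}\big\rceil .$$
Factors $\tau^{O(1)}$, which include all fixed powers of $\log r$, will be harmless.

We need Siegel's lemma [13, Lemma 2.9.1]: a system of $a$ homogeneous linear equations in $b>a$ unknowns, with integer coefficients bounded by $H\ge1$, has a nonzero integer solution bounded by $(bH)^{a/(b-a)}$.

*Systems and their degrees.* Let $\mathcal A$ be the ring of rational functions over $\mathbb Q$ that can be written with a denominator having no zero on $X$. Every admissible expression defines a member of $\mathcal A$ with the same values on $X$, since its divisors do not vanish there.

Let $W\subseteq\mathbb C^v$ be an irreducible variety of dimension $e$ that meets $X$. A *system* on $W$ is the $\mathbb C$-span $V$, in the function field $\mathbb C(W)$, of a finite set $F\subset\mathcal A$ containing $1,x_1,\dots,x_v$. A basis of $V$ embeds into projective space the open part $W^\circ\supseteq W\cap X$ where the denominators do not vanish. Let $\deg V$ be the degree of the closure of the image. Degrees of subvarieties are measured in the same embedding. We use three standard facts (see [14], [15]).

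**(D1)** $\dim V\le\deg V+e$.

**(D2)** If $e\ge1$ and $0\ne w\in V$, the components of the zero set of $w$ in $W^\circ$ have dimension $e-1$ and total degree at most $\deg V$.

**(D3)** Let $g\in\mathcal A$ be nonconstant on $W$, and let $b$ be the total degree of its general fibre. For $j\ge1$, the system $V[j]=V+gV+\dots+g^jV$ has degree $\deg V+ejb$.

The first is the lower bound on the degree of a nondegenerate variety, and the second is Bézout's theorem. For the third, take the closure of the graph of $g$ in $\mathbb P^{\dim V-1}\times\mathbb P^1$, with hyperplane classes $h_1,h_2$. The degree of $V[j]$ is $(h_1+jh_2)^e=h_1^e+ej\,h_1^{e-1}h_2$.

For $g\in\mathbb C(W)$, let $K_g=\{a\in V: ga\in V\}$, and let $\delta(g)$ be the codimension of $K_g$ in $V$. Then $\dim(V+gV)=\dim V+\delta(g)$.

**Lemma 5.** *Let $V$ be a system of dimension $n$ on $W$, and let $Y\subseteq W\cap X$ have at least two points. There is a $g\in\mathcal A$, whose values on $Y$ are integers of absolute value $N^{O(1)}$, such that $\delta(g)>n/4$, and either $g$ is a variable or $\delta(g)\le n/2$.*

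*Proof.* We have $K_{f\pm g}\supseteq K_f\cap K_g$ and $K_{fg}\supseteq\{a\in K_g:ga\in K_f\}$. Also $K_{1/g}=gK_g$ for $g\ne0$. Hence
$$\delta(f\circ g)\le\delta(f)+\delta(g)\tag{2}$$
for each of the four operations.

Let $s=|Y|$. Choose $s$ admissible expressions that are linearly independent on $Y$, and hence on $W$. For nonzero finite-dimensional subspaces $P,Q$ of $\mathbb C(W)$, the span of their products has dimension at least $\dim P+\dim Q-1$. (This is Hopf's lemma: the simple tensors form a cone of this dimension, which meets the kernel of multiplication only in zero.) So among the products of three chosen expressions there are $3s-2\ge2s$ that are independent on $W$.

By Siegel's lemma, $2s$ such products have a nontrivial integer combination $w$ that vanishes on $Y$, with coefficients bounded by $2sN^3$. It is nonzero on $W$, and therefore nonconstant. Every power $w^j$ can be written as an expression in the variables: form the products, add and subtract them repeatedly, and multiply copies of the result. All subexpressions belong to $\mathcal A$. On $Y$ they have integer values of absolute value at most $4s^2N^6$, independently of $j$.

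Choose a basis of $\mathbb C(w)V$ over $\mathbb C(w)$ in which the members of $V$ have coordinates that are polynomials in $w$ of bounded degree. It shows that $V\cap w^jV=0$ for large $j$, so $\delta(w^j)=n$. Take for $g$ a minimal subexpression of $w^j$ with $\delta(g)>n/4$, and apply (2). □

Adjoining $g$ makes the dimension grow. We must also keep the degree from growing much faster.

**Lemma 6.** *Let $V$ and $g$ be as in Lemma 5, and let $D=\deg V$. Then one of the following holds:*

- *(short step) $\dim V[1]\ge5n/4$ and $\deg V[1]\le5D/4$;*
- *(long step) $\dim V[\tau]\ge\tau n/(4e)$ and $\deg V[\tau]\le2e\tau D$.*

*Proof.* The function $g$ is nonconstant because $\delta(g)>0$. Let $b$ be as in (D3). If $b\le D/(4e)$, we have a short step. Suppose $b>D/(4e)$.

There is a nonzero $a\in K_g$; if $g$ is a variable, take $a=1$. The nonzero function $(g-c)a\in V$ vanishes on the fibre $g=c$. So $b\le D$ by (D2), and (D3) gives $\deg V[\tau]\le2e\tau D$.

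Let $\rho$ be the dimension of $\mathbb C(g)V$ over $\mathbb C(g)$. Clearly $\dim V[\tau]\ge\tau\rho$. Express a basis of $V$ through $\rho$ of its members, with coefficients in $\mathbb C(g)$. This shows that the restriction of $V$ to a general fibre has dimension at most $\rho$. If $n>4e\rho$, some nonzero member of $V$ therefore vanishes on $4e$ different general fibres. Their total degree exceeds $D$, contrary to (D2). Hence $\rho\ge n/(4e)$. □

*Labels.* Each point $y\in X$ carries a positive integer label, initially 1. To *charge* $y$ with a nonzero integer means to multiply its label by the absolute value of that integer. Two points are *linked by a prime* $p$ if they are congruent modulo $p$ and $p$ divides neither label.

A function $f$ is *tame* on $Y$ if its values there are integers, and $f(y)\equiv f(y')\pmod p$ whenever $y,y'\in Y$ are linked by $p$. The tame functions form a ring containing the variables. Tameness survives further charges and passage to a subset. The definitions give two rules.

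**(T1)** Let $P,Q$ be tame on $Y$, let $g$ have integer values on $Y$, and let $P=gQ$ there. If $Q$ has no zero in $Y$ and every $y\in Y$ is charged with $Q(y)$, then $g$ becomes tame on $Y$.

**(T2)** Let $a$ be tame on $Y$, and let $y,y'\in Y$ satisfy $a(y')=0\ne a(y)$. Once $y$ is charged with $a(y)$, no prime links $y$ and $y'$.

Our goal is a large set of pairwise unlinked points with small labels. We reach it by lowering the dimension of $W$.

A *block* with parameter $\gamma\ge1$ consists of an irreducible variety $W$, a nonempty set $Y\subseteq W\cap X$, a set $F$ spanning a system $V$ on $W$, and a number $m>0$. Write $\operatorname{rk}U$ for the dimension of the restriction of $V$ to a point set $U$. We require:

**(B1)** the members of $F$ are tame on $Y$ and bounded there by $N^\gamma$ in absolute value;

**(B2)** $|U|\le m\operatorname{rk}U$ for all $U\subseteq Y$;

**(B3)** $m\deg V\le\gamma|Y|$.

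**Lemma 7.** *A block with parameter $\gamma$, with $\dim W=e$ and $|Y|\ge2$, can be replaced by blocks on varieties of dimension $e-1$ with parameter $\gamma'=\gamma\tau^{O(1)}$. Their point sets are disjoint subsets of $Y$ of total size at least $|Y|/\gamma'$. Only points of $Y$ are charged, and each label grows by a factor of at most $N^{\gamma'}$. Afterwards no points of different new blocks are linked.*

*Proof.* The construction has three parts.

*Growth.* Put $J=\lfloor\log_{5/4}r\rfloor+1$ and $\theta=|Y|/(J+1)^2$. Start with $Y_0=Y$, $F_0=F$ and $V_0=V$. At stage $i$, stop if some nonzero $w\in V_i$ has at least $(i+1)\theta$ zeros in $Y_i$.

Otherwise we make a step, which will discard fewer than $(i+1)\theta$ points. Consequently, for $i\le J$,
$$|Y_i|\ge|Y|-(1+\dots+i)\theta\ge(i+1)\theta .$$
So if we have not stopped at such a stage, evaluation on $Y_i$ is injective on $V_i$, and $n=\dim V_i\le r$.

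To make the step, take $g$ from Lemma 5 for $V_i$ and $Y$. If $g$ is a variable, it is tame and we put $Y_{i+1}=Y_i$.

Otherwise choose a basis of $V_i$ from $F_i$. Its members and their products with $g$ are $2n$ functions spanning a space of dimension at most $3n/2$. Siegel's lemma, with exponent at most 3, gives integer combinations $P,Q$ of the basis, not both zero, such that $P=gQ$ on $Y_i$. Injectivity forces $Q\ne0$. Obtain $Y_{i+1}$ by discarding the zeros of $Q$, of which there are fewer than $(i+1)\theta$. Charge each remaining $y$ with $Q(y)$. By (T1), $g$ is tame on $Y_{i+1}$.

Now let $V_{i+1}$ be $V_i[1]$ or $V_i[\tau]$, as in Lemma 6. Let $F_{i+1}$ consist of the corresponding products $g^jf$ with $f\in F_i$. They are tame on $Y_{i+1}$.

Every step multiplies the dimension by at least $5/4$, so we stop at some stage $i\le J$. Every step multiplies the bound on the values by $N^{O(\tau)}$. Hence all values, and the total charge at each point, are at most $N^{\gamma\tau^{O(1)}}$.

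*Selection.* We next find a set $Z\subseteq Y_i$ of zeros of $w$ and a number $m'$ such that, with ranks taken in $V_i$,
$$|Z|\ge\theta,\qquad |U|\le m'\operatorname{rk}U\ \ (U\subseteq Z),\qquad m'\deg V_i\le\gamma_1|Z|,\tag{3}$$
where $\gamma_1=\gamma\tau^{O(1)}$. If $i=0$, take all the zeros and $m'=m$.

Let $i>0$ and $n=\dim V_{i-1}$. By (B2) and (B3), $\deg V_0/\dim V_0\le\gamma$. A short step does not increase this ratio, and a long step multiplies it by at most $8e^2$. As $n\le r$, there were at most $\log r/\log(\tau/4e)=O(\sqrt{\log r})$ long steps before stage $i-1$. The last step multiplies the degree by at most $2e\tau$. Therefore
$$\deg V_i\le\gamma\tau^{O(1)}n.\tag{4}$$

We did not stop at stage $i-1$. So every subset of $Y_{i-1}$ with at least $i\theta$ points contains $n$ points of rank $n$ for $V_{i-1}$. Remove such groups of $n$ points, one after another, from the zeros of $w$ in $Y_i$, until at least $\theta$ points have been removed. This is possible because there are at least $(i+1)\theta$ zeros.

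Let $Z$ be the union of the groups and $m'$ their number. Any $U\subseteq Z$ has at least $|U|/m'$ points in one group, and evaluations at these points are independent. Together with $|Z|=m'n$ and (4), this gives (3).

*Separation.* Put $D=\deg V_i$. Let $\Gamma_j$ be the closures of the components of the zero set of $w$, with degrees $D_j$, so that $\sum D_j\le D$. Partition $Z$ into sets $Z_j\subseteq\Gamma_j$.

Let $H=N^{\gamma\tau^{O(1)}}$ bound the values of $F_i$ on $Y_i$. Call a function *small* if it is an integer combination of at most $2r$ members of $F_i$ with coefficients bounded by $2rH$. Small functions are tame on $Y_i$, with values bounded by $N^{\gamma\tau^{O(1)}}$.

We build a set $S\subseteq Z$, initially empty, and continue while $\operatorname{rk}S<|Z|/(4m')$. Call $y\in Z$ *free* if some small function vanishes on $S$ but not at $y$.

More than half of $Z$ is free. For $S=\emptyset$, use the function 1. Otherwise put $\rho=\operatorname{rk}S$ and fix a basis of $V_i$ in $F_i$. By Siegel's lemma, any $2\rho$ basis elements have a nonzero small combination vanishing on $S$. So the span of the small functions vanishing on $S$ has codimension below $2\rho$, since it has a complement spanned by basis elements. The points that are not free are common zeros of this span, and so have rank below $2\rho$. By (3), there are fewer than $2\rho m'<|Z|/2$ of them.

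Hence for some $j$ the set $S'$ of free points in $Z_j$ satisfies $|S'|\ge D_j|Z|/(2D)$. By (3),
$$m'D_j\le2\gamma_1|S'|.\tag{5}$$
Thus $(\Gamma_j,S',F_i,m')$ is a block with parameter $\gamma\tau^{O(1)}$. Charge each $y\in S'$ with the value at $y$ of a small function showing that $y$ is free. By (T2), no point of $S'$ is then linked to a point of $S$. Add $S'$ to $S$. It is nonempty and disjoint from $S$, so the process ends.

By (D1) and (5), each added set has $\operatorname{rk}S'\le D_j+e-1\le2e\gamma_1|S'|/m'$. At the end, therefore,
$$\frac{|Z|}{4m'}\le\operatorname{rk}S\le\frac{2e\gamma_1|S|}{m'} .$$
This gives $|S|\ge\theta/(8e\gamma_1)\ge|Y|/(\gamma\tau^{O(1)})$. □

Now we can prove (1). Start from the block $W=\mathbb C^v$, $Y=X$, $F=\{1,x_1,\dots,x_v\}$, $m=r$, which has parameter 1. Apply Lemma 7 to all blocks with at least two points, and repeat. After $v$ rounds every block has one point. We obtain $r'\ge r/\tau^{O(1)}$ pairwise unlinked points with labels at most $N^{\tau^{O(1)}}$.

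Put $R=(r'/2)^{1/v}$, and let $p\le R$ be a prime. The points whose labels are not divisible by $p$ lie in different classes modulo $p$. There are at most $p^v\le r'/2$ of them, so $p$ divides at least half of the labels. Summing the logarithms of the labels gives
$$\frac{r'}2\sum_{p\le R}\log p\le r'\tau^{O(1)}L .$$
By Chebyshev's estimate $R\le\tau^{O(1)}L$, and hence $r\le\tau^{O(1)}L^v$. This says that $\log r\le v\log L+O(\sqrt{\log r})$. It follows that $\log r=O(\log L)$, and then that (1) holds. □

If division is removed from the grammar, the exponent can be found up to a constant factor.

**Theorem 8.** *Let $\Psi=L^{v+1}/(\log L)^v$. For the grammar without division, the language of any task can be enumerated without repetitions in setup time $(k+q)2^{O(\Psi)}$ and step time $O(|w|)$. For some $\varepsilon>0$, no algorithm has setup time $O(2^{\varepsilon\Psi})$, even on tasks with $k,q\le N$.*

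*Proof.* For the upper bound it is enough, as before, to show $r=O((L/\log L)^v)$. Expressions are now polynomials with integer coefficients. Choose $r$ admissible ones and $r$ points such that the determinant $\Delta$ of the values is nonzero. Then $|\Delta|\le(rN)^r$.

Put $R=(r/2)^{1/v}$. For a prime $p\le R$, let $h=\lfloor R/p\rfloor$, and write each point as $c+p\eta$ with $c\in[0..p-1]^v$. Modulo $p^h$, the value $f(c+p\eta)$ is an integer combination of the monomials in $\eta$ of degree below $h$, with coefficients depending only on $f$ and $c$. So the matrix is congruent modulo $p^h$ to an integer matrix of rank at most $p^vh^v\le r/2$. By multilinearity, $p^{h\lceil r/2\rceil}$ divides $\Delta$. Thus
$$\sum_{p\le R}\lfloor R/p\rfloor\log p\le2\log(rN)=O(L).$$
By Mertens' estimate the sum is $\Omega(R\log R)$ for $R\ge2$. Hence $R=O(L/\log L)$.

For the lower bound we need a replacement for Lemma 2. Let $\ell_a$ be the Lagrange polynomial of the node $a$ in $[1..t]$. The polynomial $(t-1)!\,\ell_a$ has integer coefficients. For a grid point $a=(a_1,\dots,a_v)$ put
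$$U=((t-1)!)^v\,x_1,\qquad U_a=U+U\,\ell_{a_1}(x_1)\cdots\ell_{a_v}(x_v).$$
These are integer polynomials with no constant term. Compute $U$ by repeated addition. To compute $U_a$, start from $U$, add the positive monomials of the second summand one copy at a time, and then subtract the negative ones.

All intermediate results on the grid are positive. Their size and their number are $t^{O(t)}$. So the grid is $H$-addressable without division, with $H=t^{ct}$ for a constant $c$.

Lemma 3 introduces only additions and subtractions. Now $L=\Theta(t\log t)$ and $k\log H=\Theta(t^{v+1}\log t)=\Theta(\Psi)$. The proof ends as for Theorem 1. □

## 3 Examples

The first example shows that the set of value vectors can be this large with no syntactic knowledge at all. Take the grid $[1..t]^2$ as the set of inputs, with $H$ from Lemma 2 and $N=H^4$. The construction in Lemma 3 gives an admissible expression with value $\langle\alpha\rangle$ for every $\alpha\in[0..B]^{t^2}$. So there are $2^{\Omega(L^3)}$ value vectors, and they span a space of dimension $\Omega(L^2)$. By (1), no set of inputs in two variables gives more than $2^{L^{3+o(1)}}$ vectors, although there are $N^2$ inputs to choose from.

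The second example concerns the square root, which occurs in the grammar for geometric formulas in [1]. Add the production $A\leftarrow\sqrt A$ to our grammar, with the root defined on perfect squares and no limit on the number of roots.

**Corollary 9.** *For the grammar with square roots there is an $\varepsilon>0$ such that no algorithm has setup time $O(2^{N^\varepsilon})$, even on tasks with $k,q\le N$.*

*Proof.* For integers $x$ and $a$, the number
$$\sigma=\big(|2x-2a+1|-|2x-2a-1|\big)/2$$
is the sign of $x-a$. So $1-\sigma^2$ is the indicator of $x=a$. In the representation of Lemma 2, the absolute value of $z\ne0$ is represented by $\sqrt{\widehat{z^2}-K}+K$, and now $K=5t^2$ suffices. Hence the grid is $H$-addressable with $H=t^c$ for a constant $c$. In Lemma 3 we get $N=n^{O(1)}$, and the proof ends as for Theorem 1. □

## 4 Conclusion

For arithmetic expressions in a fixed number $v$ of variables, with bounded intermediate results, the product in Corollary 3 of [1] can be replaced by $(k+q)\,2^{(\log N)^{v+1+o(1)}}$. No deterministic algorithm that detects emptiness during the setup can lower the exponent $v+1$.

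These bounds are asymptotic and promise nothing for a domain as small as $[1..10]$. We do not know whether the factor $2^{O(\sqrt{\log L})}$ in (1) can be removed. We also do not know whether the time lower bound holds for examples alone, where we have proved the matching bound only for the number of value vectors.
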